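\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[comma,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\hV}{\hat V_n}
\newcommand{\cn}[1]{\|#1\|_{\circ}}
\DeclareMathOperator{\var}{var}

\title[Berry-Esseen bounds from the Studentizer alone]{Berry-Esseen bounds for Studentized U-statistics from the Studentizer alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove uniform Berry-Esseen bounds for Studentized U-statistics of any degree $m$ that depend only on the distribution of the unbiased variance estimator. Neither non-degeneracy nor any moment of the kernel is assumed. If the estimator exceeds a fixed multiple of its median with probability $e^{-\ell}$, the error of the normal approximation is $O(\ell^{-1/2}+n^{-1/2})$. If its mean censored relative error is $\varepsilon$, the error is $O(\varepsilon^{c/m}+n^{-1/2})$. The first rate is optimal, and so is the order $1/m$ of the second exponent. We also show that a Bernstein inequality for a U-statistic implies the matching Berry-Esseen bound, with or without Studentization.
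\end{abstract}

\maketitle

\section{Introduction}

This article concerns Berry-Esseen (B-E) bounds for Studentized statistics that need not have a dominant linear part. Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.), let $h$ be a real symmetric kernel of degree $m$ with $2m<n$, and put
\begin{equation}\label{def}
U_n=\binom nm^{-1}\sum_{I}h(X_I),\qquad
\hV=U_n^2-\binom nm^{-1}\binom{n-m}m^{-1}\sum_{I\cap J=\emptyset}h(X_I)h(X_J),
\end{equation}
where $I$ and $J$ run over the $m$-subsets of $\{1,\dots,n\}$. The \emph{Studentizer} $\hV$ is unchanged when a constant is added to $h$, and it is unbiased for $\var(U_n)$ if $\bE[h^2]<\infty$ \citep{WL}. For a centering constant $a$, the Studentized U-statistic is
\[
T_n(a)=\frac{U_n-a}{\hV^{1/2}},
\]
taken to be $0$ if $\hV\le0$. For $m=1$ this is Student's t-statistic. Both the kernel and the law of the data may change with $n$.

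\citet{LSZ} use Stein's method to treat statistics of the form
\begin{equation}\label{SN}
\frac{W_n+D_{1n}}{(1+D_{2n})^{1/2}},
\end{equation}
where $W_n$ is a sum of independent variables. They deduce a B-E bound for jackknife Studentized U-statistics of any degree, assuming non-degeneracy and a third moment of the kernel. Their general bound has three inputs: the Lyapunov ratio of $W_n$, the numerator remainder $D_{1n}$, and the error $D_{2n}$ of the Studentizer. The first two presuppose that the statistic is nearly linear. Many asymptotically normal U-statistics are not, for example those of high-dimensional testing and kernel smoothing.

Our main result is that for U-statistics the third input suffices. If $a$ is a median of $U_n$ and $b^2>0$ is a median of $\hV$, then Theorem~\ref{thm:main} gives
\begin{equation}\label{headline}
\sup_{x}|P(T_n(a)\le x)-\Phi(x)|\le C_m\Bigg\{\bigg(\log\frac1{P(\hV>2b^2)}\bigg)^{-1/2}+\frac1{\sqrt n}\Bigg\}
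\end{equation}
for every kernel and every distribution, and this rate cannot be improved. The theorem also gives the bound $C_m(\varepsilon^{1/(34m)}+n^{-1/2})$, where $\varepsilon=\bE[|\hV/b^2-1|\wedge1]$. Here the degree necessarily enters the exponent, which cannot exceed $1/m$.

Our second result replaces the Studentizer by a single moment of the statistic. For $F=(U_n-\bE U_n)/\var(U_n)^{1/2}$, Theorem~\ref{thm:moment} bounds the error by $C_m\|F\|_p^2/p^{3/2}$ for every $p\in[4,n]$. Thus sub-Gaussian concentration, even with a poor constant, forces normal approximation at the corresponding rate.

Two tools are involved. One is a version of the B-E bound for \eqref{SN} in which the leading term is any statistic of bounded degree (Section~\ref{sec:general}). The other is an inequality showing that a U-statistic dominated by a well concentrated one is nearly constant (Appendix~\ref{app:dom}).

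{\bf \emph{Notation}}. We write $[n]=\{1,\dots,n\}$, $\|Y\|_p=(\bE|Y|^p)^{1/p}$ and $d_K(Y)=\sup_x|P(Y\le x)-\Phi(x)|$, with $\Phi$ the standard normal distribution function. The \emph{censored norm} is
\[
\cn Y=(\bE[Y^2\wedge1])^{1/2}.
\]
It obeys the triangle inequality, and $\cn{tY}\le(|t|\vee1)\cn Y$. A statistic \emph{has degree $d$} if it is a finite sum of measurable functions of at most $d$ observations each. A symmetric statistic of degree $d$ is a U-statistic with a kernel in $d$ arguments. The operator $\bA_N$ averages a statistic over all permutations of the first $N$ observations; no integrability is needed for this. The positive constants $C,c$ may change from line to line. They depend only on the degree and on parameters that are declared fixed, such as $K$ below.

\section{A general Berry-Esseen bound without a linear leading term}\label{sec:general}

In this section $X_1,\dots,X_n$ are independent but not necessarily identically distributed. Let $X'$ be an independent copy of $X=(X_1,\dots,X_n)$. For a statistic $Y=Y(X)$, let $Y^{(i)}$ be its value when $X_i'$ replaces $X_i$, and set
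\[
\Delta_iY=Y-Y^{(i)},\qquad \|Y\|_\Delta^2=\bE[Y^2]+\sum_{i=1}^n\bE[(\Delta_iY)^2].
\]
If $Y$ has degree $d$, its Hoeffding decomposition shows that $\|Y\|_\Delta^2\le(1+2d)\|Y\|_2^2$.

Let $F$ be a statistic of degree $m$ with $\bE[F]=0$ and $\bE[F^4]<\infty$, and let $F_1,\dots,F_m$ be its Hoeffding components of orders $1,\dots,m$. Define
\begin{equation}\label{Gamma}
G=\sum_{k=1}^m\frac{F_k}k,\qquad
\Gamma=\frac12\sum_{i=1}^n\Delta_iF\,\Delta_iG,\qquad
\gamma^2=\sum_{i=1}^n\bE[(\Delta_iF)^4].
\end{equation}
Note that $\bE[\Gamma]=\bE[F^2]$.

\begin{theorem}[Uniform B-E bound with a leading term of degree $m$]\label{thm:general}
For any statistics $D_1$ and $D_2$,
\[
d_K\bigg(\frac{F+D_1}{(1+D_2)^{1/2}}\bigg)\le C_m\Big\{\big\|\bE[\Gamma\mid X]-1\big\|_2+\gamma+\|D_1\|_\Delta+\|D_2\|_\Delta\Big\},
\]
whatever value the ratio is given when $D_2\le-1$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. It combines a Stein identity based on resampling one coordinate, in the tradition of \citet{Cha}, the monotonicity argument of \citet{SZ}, and the censoring of remainders advocated by \citet{LSZ}. Related Kolmogorov bounds without Studentization are due to \citet{PS} and \citet{Dob}. The constant does not depend on the underlying probability space. This will allow us to apply the theorem conditionally, on a finite space where all moments exist.

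\section{Uniform Berry-Esseen bounds for Studentized U-statistics of any degeneracy}

We return to i.i.d.\ data and the statistics in \eqref{def}.

\begin{theorem}[B-E bounds from the Studentizer alone]\label{thm:main}
Let $h$ be any measurable symmetric kernel of degree $m$, let $a$ be a median of $U_n$, and fix $K\ge2$. For $b>0$ put
\[
\mathcal D=d_K(T_n(a))+d_K\big((U_n-a)/b\big).
\]
\begin{enumerate}
\item If $b^2$ is a median of $\hV$ and $P(\hV>Kb^2)\le e^{-\ell}$ for some $\ell>0$, then
\[
\mathcal D\le C_{m,K}\big(\ell^{-1/2}+n^{-1/2}\big).
\]
\item For every $b>0$, with $\varepsilon=\bE[|\hV/b^2-1|\wedge1]$,
\[
\mathcal D\le C_m\big(\varepsilon^{1/(34m)}+n^{-1/2}\big).
\]
\end{enumerate}
If moreover $\bE[h^2]<\infty$ and $\var(U_n)\le Kb^2$, both bounds also hold for $a=\bE[U_n]$, with a constant $C_{m,K}$.
\end{theorem}

For the next two theorems assume $\bE[h^4]<\infty$ and $\sigma^2=\var(U_n)>0$. Write $\theta=\bE[U_n]$ and
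\begin{equation}\label{hoeff}
F=\frac{U_n-\theta}\sigma=\sum_{k=1}^mF_k,\qquad F_k=\binom nk^{-1/2}\sum_{|I|=k}f_k(X_I).
\end{equation}
Here $f_k$ is symmetric and canonical, that is, it integrates to zero in each argument, and $\sum_k\|f_k\|_2^2=1$. We also consider the jackknife statistic studied by \citet{LSZ},
\[
T_n^J=\frac{U_n-\theta}{(\hV^J)^{1/2}},\qquad \hV^J=\frac{n-1}n\sum_{i=1}^n(U_{n,-i}-U_n)^2,
\]
where $U_{n,-i}$ is computed without $X_i$. The jackknife overestimates the variance by the factor
\[
\kappa=\frac{\bE[\hV^J]}{\sigma^2}=\sum_{k=1}^m\frac{k(n-1)}{n-k}\|f_k\|_2^2\in[1,2m].
\]
Put $\mathcal D^*=d_K(T_n(\theta))+d_K(F)+d_K(\sqrt\kappa\,T_n^J)$.

\begin{theorem}[B-E bound from one moment]\label{thm:moment}
For every $p\in[4,n]$,
\[
\mathcal D^*\le C_m\frac{\|F\|_p^2}{p^{3/2}}.
\]
In particular, if $P(|F|>x)\le2\exp\{-x^2/(K(1+x/R))\}$ for some $K,R>0$ and all $x>0$, then $\mathcal D^*\le C_{m,K}(R^{-1}+n^{-1/2})$.
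\end{theorem}

This is deduced from a bound that can be computed from the kernel. Let
\[
\psi_{k,r}(x_1,\dots,x_r)=\bE[f_k^2(x_1,\dots,x_r,X_{r+1},\dots,X_k)],
\]
and for $1\le r<k$ let $\lambda_{k,r}$ be the $L^2$ operator norm of the map that sends a function $v$ of $k-r$ arguments to $\bE[f_k(\,\cdot\,,X_{r+1},\dots,X_k)v(X_{r+1},\dots,X_k)]$.

\begin{theorem}[B-E bound in terms of the kernel]\label{thm:kernel}
We have $\mathcal D^*\le C_m\Lambda$, where
\[
\Lambda=\sum_{1\le r<k\le m}\lambda_{k,r}+\sum_{1\le r\le k\le m}n^{-r/2}\|\psi_{k,r}\|_2.
\]
\end{theorem}

For a fixed non-degenerate kernel, $\Lambda=O(n^{-1/2})$ and $\kappa=1+O(1/n)$. For Pearson's statistic with $\nu\ge2$ equiprobable cells, which is completely degenerate, $\Lambda=O(\nu^{-1/2}+\nu^{1/2}/n)$. Theorems~\ref{thm:moment} and~\ref{thm:kernel} are proved in Appendix~\ref{app:moment}, and the following lower bounds in Appendix~\ref{app:sharp}.

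\begin{proposition}[Optimality]\label{prop:sharp}
Fix $m\ge1$, and let $\lambda$ be sufficiently large. In each of the following cases there is a U-statistic of degree $m$ with the stated properties and with $d_K(T_n(a))\ge c\lambda^{-1/2}$ for all $a$.
\begin{enumerate}
\item For any $n\ge10\lambda$: every median $b^2$ of $\hV$ is positive, $P(\hV>8b^2)\le e^{-\lambda/3}$, and $\|F\|_\lambda\le C\sqrt\lambda$.
\item For any sufficiently large $n$: $\bE[|\hV-1|\wedge1]\le C\lambda^{-m/2}$.
\end{enumerate}
Hence the rates in Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:moment} are attained, and Theorem~\ref{thm:main}(ii) fails for every exponent larger than $1/m$.
\end{proposition}

We compare these results with earlier work. In the non-degenerate case, B-E bounds for Studentized U-statistics were proved under a third moment of the kernel by \citet{WJZ} for $m=2$, and by \citet{LSZ} and \citet{LS} for all $m$. For $m=2$, \citet{JLWZ} recently reached the minimal moment conditions. The B-E bounds that allow degeneracy, such as those of \citet{DP}, \citet{PS} and \citet{Dob}, are for the standardized statistic and use fourth moments. Studentized bounds are known for particular degenerate statistics \citep[e.g.,][]{GS}. \citet{LeM} studies the unbiased variance estimator for exchangeable arrays under degeneracy and, under regularity conditions, characterizes its ratio consistency. We know of no earlier bound that depends on the Studentizer alone and holds for all kernels.

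There are two precedents for such a bound. For $m=1$, the qualitative content of Theorem~\ref{thm:main}(ii) is one half of Raikov's theorem \citep{GK}. On a single Wiener chaos, the distance to the normal law is bounded by the fluctuation of the squared gradient \citep{NP}. In our setting, components of different orders can cancel inside $\hV$, and this is what forces the exponent $1/m$ in Proposition~\ref{prop:sharp}(ii). As for Theorem~\ref{thm:moment}, the method of cumulants \citep{SS} derives a Bernstein inequality and a B-E bound from a common hypothesis. The theorem shows that for U-statistics the first of these conclusions implies the second.

Our results have limits. For a fixed non-degenerate kernel they give the rate $n^{-1/2}$ only under four moments, so they do not contain the third-moment theorems cited above. We have not tracked the growth of $C_m$, and the best exponent in Theorem~\ref{thm:main}(ii), which lies between $1/(34m)$ and $1/m$, is left open.

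\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $b=1$. In (ii), take $K=2$ unless the centering is at the mean. Let $L$ be the largest even integer not exceeding $n\wedge(\ell/2)$ in case (i), or $n\wedge\varepsilon^{-1/(17m)}$ in case (ii). We may assume that $L$ exceeds any given constant, since otherwise the bounds are trivial; in particular $n\ge4m$. We must show that $\mathcal D\le CL^{-1/2}$.

\emph{Step 1: a finite model.} Take a table $(X_{i,j})_{i\in[2n],\,j\in[L]}$ of i.i.d.\ observations. Independently of it and of each other, let $J_i,J_i'$ be uniform on $[L]$ and let $e_i$ be uniform signs. We realize the data as $X_i=X_{i,J_i}$. The $i$-th row together with $(J_i,J_i',e_i)$ is called the $i$-th \emph{unit}. The units are i.i.d., and $\bA_{2n}$ permutes them.

Let $\bE_*$ denote conditional expectation given the table, and put
\[
\bar U=\bE_*[U_n],\qquad F=U_n-\bar U.
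\]
Given the table, $F$ is a statistic of degree $m$ in the independent variables $J_1,\dots,J_n$. Define $G$, $\Gamma$ and $\gamma$ by \eqref{Gamma} in this conditional model, with $J'$ as the independent copy. Also put
\[
\Xi=\sum_{i=1}^ne_i(\Delta_iF)^2,\qquad\text{so that}\qquad \bE_*[\Xi]=0,\quad \bE_*[\Xi^2]=\gamma^2.
\]
The conditional Hoeffding components of $h(X_I)$ involve only the units in $I$. Hence $\Gamma$, $\Xi$ and $\hV$ are symmetric statistics of degree $2m$ in the first $n$ units.

\emph{Step 2: domination by an average of Studentizers.} Let $U_n^\dagger$ be the U-statistic of $X_{n+1},\dots,X_{2n}$. Applying $\bA_{2n}$ to $U_nU_n^\dagger$, or to the second term of $\hV$, gives the average of $h(X_I)h(X_J)$ over disjoint $I,J\subset[2n]$. Therefore
\begin{equation}\label{H}
H:=\bA_{2n}\hV=\tfrac12\bA_{2n}\big[(U_n-U_n^\dagger)^2\big]\ge0.
\end{equation}

Hold the units fixed. For $s,t\ge0$ with $s+t\le1$, choose columns $\tau_i$ independently as follows: take $J_i$ with probability $s$, take $J_i'$ with probability $t$, and otherwise take a uniform column. Let $\bE_{s,t}$ and $\var_{s,t}$ denote the mean and variance over $\tau$ of a statistic evaluated at $(X_{i,\tau_i})_i$. Under this sampling $U_n$ and $U_n^\dagger$ are independent, so \eqref{H} gives
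\begin{equation}\label{Hst}
H_{s,t}:=\bE_{s,t}[H]=\bA_{2n}\big[\var_{s,t}(U_n)\big]+\tfrac12\bA_{2n}\big[(\bE_{s,t}U_n-\bE_{s,t}U_n^\dagger)^2\big].
\end{equation}

Let $\delta_i(\tau)$ be the value of $U_n$ with column $J_i$ in row $i$, minus its value with column $J_i'$ in row $i$, the other columns being given by $\tau$. Put
\[
q(s,t)=\sum_{i=1}^n\bE_{s,t}[\delta_i^2].
\]
Then $\sum_i(\Delta_iF)^2=q(1,0)$. In $\bE_{s,0}[\delta_i]$, a Hoeffding term of order $k$ that involves row $i$ is multiplied by $s^{k-1}$. Hence $\Delta_iG=\int_0^1\bE_{s,0}[\delta_i]\,ds$ and $\sum_i(\Delta_iG)^2\le\int_0^1q(s,0)\,ds$. It follows that
\[
|\Gamma|\vee|\Xi|\le\max_{0\le s\le1}q(s,0).
\]

Given the other columns, the variance of $U_n$ over $\tau_i$ is at least $st\,\delta_i^2$. By the Hoeffding decomposition, the means of these $n$ conditional variances sum to at most $m\var_{s,t}(U_n)$. So
\[
st\,q(s,t)\le m\var_{s,t}(U_n).
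\]
Fix a grid $\mathcal G=\mathcal N\times\mathcal N$, where $\mathcal N$ consists of $2m$ points of $[1/6,1/3]$. As $q$ is a polynomial of degree at most $2m-2$, Lagrange interpolation gives $\max_sq(s,0)\le C\sum_{\mathcal G}q(s,t)$. Let $\bar H$ be the average of $H_{s,t}$ over $\mathcal G$. Combining these facts with \eqref{Hst}, we obtain
\begin{equation}\label{dom}
|\bA_{2n}\Gamma|\le C\bar H,\qquad|\bA_{2n}\Xi|\le C\bar H,\qquad|\bA_{2n}\hV|=H.
\end{equation}
Both $H$ and $\bar H$ are U-statistics of degree $2m$ in the $2n$ units.

\emph{Step 3: concentration.} For $(s,t)\in\mathcal G$ every column has probability at least $1/(3L)$. By \eqref{hyp} and \eqref{PZ}, the value of $H$ at $(X_{i,\tau_i})_i$ is at least $H_{s,t}$ with conditional probability at least $\frac14(27L)^{-2m}$, and the same holds for ``at most''. Unconditionally, the $X_{i,\tau_i}$ are an i.i.d.\ sample. Together with Lemma~\ref{lem:average}, this shows that for $M\in\{H,\bar H\}$ and all real $x$,
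\[
P(M>x)\le CL^{2m}P(\hV>x),\qquad P(M<x)\le CL^{2m}P(\hV<x).
\]
Since $L$ is large, our choice of $L$ yields
\begin{equation}\label{M}
P(M>K)\le e^{-L}\ \text{ in case (i)},\qquad \cn{M-1}^2\le CL^{2m}\varepsilon\le L^{-14m}\ \text{ in case (ii)}.
\end{equation}
In both cases $P(M>K)\le L^{-14m}$.

Let $A$ be one of $\Gamma,\Xi,\hV$. By \eqref{dom} and \eqref{M}, Lemma~\ref{lem:dom} applies, with $d=2m$ and $k=2n$, to a constant multiple of $\bA_{2n}A$. Using Lemma~\ref{lem:compare} to return from $2n$ to $n$ units, we find a number $c_A$ with
\[
\cn{A-c_A}^2\le C/L,\qquad P(|A|>C)\le CL^{-14m}.
\]
These bounds imply $|c_A|\le C$. So $Y=A-c_A$ satisfies $P(|Y|>C_1)\le CL^{-14m}$ for a constant $C_1\ge1$.

Given the table, $Y$ has degree $2m$ in the triples $(J_i,J_i',e_i)$. By \eqref{hyp}, $\bE_*[Y^4]\le B(\bE_*[Y^2])^2$ with $B=(18L^2)^{2m}$. By Markov's inequality, the conditional probability of $\{|Y|>C_1\}$ is at most $1/(4B)$ outside a set of tables of probability $CBL^{-14m}\le C/L$. For the remaining tables, the Cauchy-Schwarz inequality gives $\bE_*[Y^2I(|Y|>C_1)]\le\frac12\bE_*[Y^2]$, and hence $\bE_*[Y^2]\le2\bE_*[Y^2\wedge C_1^2]$. We conclude that
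\begin{equation}\label{conc}
\bE\big[1\wedge\bE_*(A-c_A)^2\big]\le C/L\qquad\text{for }A\in\{\Gamma,\Xi,\hV\}.
\end{equation}

\emph{Step 4: the center and the scale.} Let $\bar U'$ and $\bar U''$ be defined like $\bar U$, using only the first and only the last $L/2$ columns respectively. They are independent. Shuffle the entries within each row independently at random. This preserves the law of the table and the values of $\bar U$ and $\bE_*[F^2]$. The averages over a random half of $[L]$ of orthonormal mean-zero functions on $[L]$ are uncorrelated, with variance $1/(L-1)$. Expanding $F$ in products of such functions, we see that the mean of $(\bar U'-\bar U)^2$ over the shuffles is
\[
\sum_{k=1}^m\frac{\bE_*[F_k^2]}{(L-1)^k}\le\frac{\bE_*[\Gamma]}{L-1}.
\]
By \eqref{conc}, $\bE_*[\Gamma]\le C$ except with probability $C/L$. Thus $\cn{\bar U'-\bar U}$, $\cn{\bar U''-\bar U}$ and $\cn{\bar U'-\bar U''}$ are all at most $CL^{-1/2}$. Fixing a suitable value $a_0$ of $\bar U''$ by Fubini's theorem, we get
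\begin{equation}\label{center}
\cn{\bar U-a_0}\le CL^{-1/2}.
\end{equation}

Next take $s=t=0$ in \eqref{Hst}. With $\bar U^\dagger=\bE_*[U_n^\dagger]$, that identity reads
\[
c_{\hV}-c_\Gamma=\bA_{2n}\Big[\bE_*(\Gamma-c_\Gamma)-\bE_*(\hV-c_{\hV})+\tfrac12(\bar U-\bar U^\dagger)^2\Big].
\]
By Lemma~\ref{lem:average}, \eqref{conc} and \eqref{center}, the right side has censored norm at most $CL^{-1/2}$. Hence $|c_{\hV}-c_\Gamma|\le CL^{-1/2}$. We also have $|c_{\hV}-1|\le CL^{-1/2}$. In case (i) this is because $1$ is a median of $\hV$, and in case (ii) because $\cn{\hV-1}^2\le\varepsilon\le1/L$. So \eqref{conc} holds with $c_\Gamma=c_{\hV}=1$. It also holds with $c_\Xi=0$, since $\bE_*[\Xi]=0$.

\emph{Step 5: conclusion.} Apply Theorem~\ref{thm:general} given the table, with $D_1=\bar U-a_0$ and with $D_2$ equal to $\hV-1$ or to $0$. The conditional Kolmogorov distances of $T_n(a_0)$ and of $U_n-a_0$ from the normal law are at most
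\[
1\wedge C\Big\{\big(\bE_*(\Gamma-1)^2\big)^{1/2}+\big(\bE_*\Xi^2\big)^{1/2}+|\bar U-a_0|+\big(\bE_*(\hV-1)^2\big)^{1/2}\Big\}.
\]
By \eqref{conc} and \eqref{center}, this has expectation at most $CL^{-1/2}$. The theorem is therefore proved for every centering constant that satisfies \eqref{center}.

Since $d_K(U_n-a_0)\le CL^{-1/2}$, every median of $U_n$ is within $CL^{-1/2}$ of $a_0$, and so satisfies \eqref{center}. Finally, if $\bE[h^2]<\infty$, the Hoeffding decomposition of $h$ gives $\var(\bar U)\le\var(U_n)/L$. So $\bE[U_n]$ satisfies \eqref{center} when $\var(U_n)\le K$.
\end{proof}

\appendix

\section{Technical lemmas}

We use two known hypercontractive inequalities. First, if $Y$ has degree $d$ in independent finitely valued variables whose atoms have probability at least $\alpha$, then \citep[Theorem 10.21]{OD}
\begin{equation}\label{hyp}
\bE[Y^4]\le B(\bE[Y^2])^2\qquad\text{with }B=(9/\alpha)^d.
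\end{equation}
Second, let $Y$ be a polynomial of degree $d$ in the membership indicators of a uniformly random $k$-subset of $[N]$, where $\alpha\le k/N\le1-\alpha$. Then the same inequality holds with some $B=B(d,\alpha)$. This is a consequence of the logarithmic Sobolev inequality of \citet{LY}; see also \citet{FKMW}.

In either setting $Z=Y-\bE[Y]$ satisfies $\|Z\|_2\le\sqrt B\,\|Z\|_1$ by H\"older's inequality, while $\|Z\|_1=2\bE[Z\vee0]\le2\|Z\|_2P(Z>0)^{1/2}$. Applying this to $\pm Y$ gives
\begin{equation}\label{PZ}
P(Y\ge\bE Y)\wedge P(Y\le\bE Y)\ge1/(4B).
\end{equation}

In the rest of this appendix and in the next one, the observations are i.i.d.\ on an arbitrary measurable space. The next two lemmas adapt the decoupling method of \citet{PM}.

\begin{lemma}[Tails of permutation averages]\label{lem:average}
Let $B_1,\dots,B_s$ partition $[N]$, with $|B_j|\ge\alpha N$ for all $j$. Let $Y$ have degree $d$ and be invariant under permutations within each $B_j$. Then, with $C=C(d,\alpha)$,
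\[
P(\bA_NY>x)\le CP(Y>x)\qquad\text{for all }x\in\bR.
\]
The same holds for $-Y$, and hence $\cn{\bA_NY}\le C\cn Y$.
\end{lemma}

\begin{proof}
Fix the observations, and let $Y^\pi$ be the value of $Y$ after a uniformly random permutation $\pi$. Put $Y_j=\bE[Y^\pi\mid\pi(B_1),\dots,\pi(B_j)]$, so that $Y_0=\bA_NY$ and $Y_{s-1}=Y^\pi$. Given the first $j-1$ images, $\pi(B_j)$ is a uniform subset of the remaining indices, with density in $[\alpha,1-\alpha]$ when $j<s$. Moreover $Y_j$ is a polynomial of degree $d$ in its membership indicators, with mean $Y_{j-1}$. Applying \eqref{PZ} $s-1\le1/\alpha$ times shows that $Y^\pi\ge\bA_NY$ with probability at least $c(d,\alpha)$. Unconditionally, $Y^\pi$ has the law of $Y$.
\end{proof}

For a symmetric kernel $f$ in $d$ arguments, let $U_B(f)$ be its U-statistic on the index set $B$, and $U_k(f)=U_{[k]}(f)$. Let $\tilde U_k(f)$ be the average of $f(X_{i_1},\dots,X_{i_d})$ over $B_1\times\dots\times B_d$, for disjoint blocks $B_j$ of size $k$. With $B_S=\bigcup_{j\in S}B_j$, inclusion-exclusion gives
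\begin{equation}\label{IE}
\tilde U_k(f)=\sum_{\emptyset\ne S\subset[d]}(-1)^{d-|S|}k^{-d}\binom{k|S|}d\,U_{B_S}(f)\qquad(k\ge d),
\end{equation}
and the coefficients are at most $d^d/d!$ in absolute value.

\begin{lemma}[Comparison of tails]\label{lem:compare}
Fix $r\ge1$. Let $k,l\ge2d$ with $1/r\le k/l\le r$, and let $Y\in\{U_k(f),\tilde U_k(f)\}$ and $Y'\in\{U_l(f),\tilde U_l(f)\}$. Then, with $C=C(d,r)$,
\[
P(|Y|>Cx)\le CP(|Y'|>x)\qquad\text{for all }x>0.
\]
Consequently $\cn Y\le C\cn{Y'}$ and $\|Y\|_p\le C\|Y'\|_p$ for all $p\ge1$, with a constant free of $p$.
\end{lemma}

\begin{proof}
Write $Y\preceq Y'$ for the tail inequality. For partial sums of i.i.d.\ variables, \citet[Theorem 1]{MS} proved that $P(|S_j|>x)\le3P(|S_{j'}|>x/10)$ whenever $j\le j'$. A longer sum can be split into shorter ones. Hence averages of i.i.d.\ variables with comparable lengths are related by $\preceq$ in both directions.

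Given all blocks but one, a decoupled statistic is such an average. Changing one block size at a time, we get $\tilde U_j(f)\preceq\tilde U_{j'}(f)$ for all comparable $j,j'\ge1$.

Next, $U_k(f)=\bA_k\tilde U_{\lfloor k/(2d)\rfloor}(f)$, so Lemma~\ref{lem:average} gives $U_k(f)\preceq\tilde U_{\lfloor k/(2d)\rfloor}(f)$. The same lemma gives $U_{2jl}(f)=\bA_{2jl}U_l(f)\preceq U_l(f)$ for $j\in[d]$, and so $\tilde U_{2l}(f)\preceq U_l(f)$ by \eqref{IE}. Chaining these relations proves the tail inequality. The norm bounds follow by integration.
\end{proof}

\section{Concentration inequality for a dominated U-statistic}\label{app:dom}

A bounded infinitely divisible variable is constant. The following lemma is a quantitative analogue for U-statistics. Under its second hypothesis, the low degree of the majorant extends control of a few samples to exponentially many.

\begin{lemma}[A dominated U-statistic is nearly constant]\label{lem:dom}
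Let $f,g$ be symmetric kernels in $d$ arguments, let $k\ge2d$, and suppose that $|U_k(f)|\le U_k(g)$ almost surely. Let $L\in[2,k]$ be an integer such that
\[
\text{either}\quad\text{(a)}\ \ P(U_k(g)>1)\le e^{-L}\qquad\text{or}\qquad\text{(b)}\ \ \cn{U_k(g)-1}\le L^{-3d-1}.
\]
Then $\cn{U_k(f)-c_f}\le C_dL^{-1/2}$ for some real number $c_f$.
\end{lemma}

\begin{proof}
Put $l=L\lceil k/L\rceil\in[k,2k]$ and $R=L^2$. Take disjoint sets of observations: blocks $B_2,\dots,B_d$ of size $l$, and cells $C_{u,r}$ of size $l/L$ for $u\in[L]$ and $r\in[R]$. Each $\mathbf r\in[R]^L$ defines a first block $B_1=\bigcup_uC_{u,r_u}$, and hence a copy $Z(\mathbf r)$ of $\tilde U_l(f)$. We can write
\[
Z(\mathbf r)=\sum_{u=1}^Ly_{u,r_u},
\]
where the $y_{u,r}$ are i.i.d.\ under the conditional law $P'$ given the observations in $B_2,\dots,B_d$. The differences $z_u=y_{u,1}-y_{u,2}$ are then i.i.d.\ and symmetric. We claim that
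\begin{equation}\label{claim}
\bE'[z_1^2\wedge1]\le C/L^2\qquad\text{outside an event of probability }C/L.
\end{equation}

Assume \eqref{claim} for now. By symmetry,
\[
\bE'\Big[\Big(\sum_uz_u\Big)^2\wedge1\Big]\le\bE'\Big(\sum_uz_uI(|z_u|\le1)\Big)^2+LP'(|z_1|>1)=L\,\bE'[z_1^2\wedge1].
\]
So replacing the first block by an independent copy changes $\tilde U_l(f)$ by at most $CL^{-1/2}$ in censored norm. The same is true of every block. Replacing the blocks in turn, we see that $\tilde U_l(f)$ is within $CL^{-1/2}$ of an independent copy of itself. By Fubini's theorem it is that close to a constant $c_f$. Lemma~\ref{lem:compare}, applied to $f-c_f$, then gives the result.

\emph{Proof of \eqref{claim} under (a).} By Lemma~\ref{lem:compare}, $P(\sum_uz_u>C_0)\le Ce^{-L}$ for a constant $C_0\ge1$. So $P'(\sum_uz_u>C_0)\le\frac12e^{-L/2}$ outside an event of probability $Ce^{-L/2}$. On the other hand, symmetry gives
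\[
P'\Big(\sum_uz_u>C_0\Big)\ge\tfrac12P'(z_1>C_0/j)^j\qquad\text{for }j\in[L].
\]
For $C_0/L\le x\le C_0$, take $j=\lceil C_0/x\rceil\le2C_0/x$. This yields $P'(|z_1|>x)\le2e^{-Lx/(4C_0)}$, and integration gives \eqref{claim}.

\emph{Proof of \eqref{claim} under (b).} For nonempty $S\subset[d]$ let $Q_S(\mathbf r)=U_{B_S}(g)-1$, with $B_1$ determined by $\mathbf r$. This is a sum of functions of at most $d$ coordinates of $\mathbf r$. Let $\mathbf r^T$ agree with $\mathbf r$ on $T\subset[L]$ and equal $1$ elsewhere. M\"obius inversion gives
\[
Q_S(\mathbf r)=\sum_{|T|\le d}\ \sum_{T'\subset T}(-1)^{|T|-|T'|}Q_S(\mathbf r^{T'}).
\]
Summing absolute values over all possible $\mathbf r^{T'}$, we bound $\max_{\mathbf r}|Q_S(\mathbf r)|$ by a sum of at most $C(LR)^d=CL^{3d}$ variables, each distributed as $|U_{l|S|}(g)-1|$. By (b) and Lemma~\ref{lem:compare}, this maximum has censored norm at most $C/L$.

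Averaging the domination hypothesis over $k$-subsets of $B_S$ gives $|U_{B_S}(f)|\le1+Q_S(\mathbf r)$. So by \eqref{IE}, there is a constant $C_0$ with $\max_{\mathbf r}|Z(\mathbf r)|\le C_0$ except with probability $C/L^2$.

Let $w_u=\max_ry_{u,r}-\min_ry_{u,r}$, so that $\sum_uw_u=\max Z-\min Z$. Outside an event of probability $C/L^2$ we have $P'(\sum_uw_u>2C_0)\le1/4$. When $\sum_uw_u\le2C_0$, at most a quarter of the $w_u$ exceed $\eta=8C_0/L$. Hence $P'(w_1>\eta)\le1/2$.

Let $\mu$ be a $P'$-median of $y_{1,1}$, and put $\beta=P'(y_{1,1}>\mu+\eta)$. If one of $y_{1,1},y_{1,2}$ is at most $\mu$ and one of the other $R-2$ values exceeds $\mu+\eta$, then $w_1>\eta$. Thus
\[
\tfrac34\{1-(1-\beta)^{R-2}\}\le\tfrac12,
\]
which gives $\beta\le C/R$. The lower tail is treated in the same way. Therefore $P'(|z_1|>2\eta)\le C/L^2$, and \eqref{claim} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

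Put $\bar\Gamma=\bE[\Gamma\mid X]$ and $|\Delta Y|^2=\sum_i(\Delta_iY)^2$. We may assume $\|\bar\Gamma-1\|_2+\gamma\le1$. Since $\sum_i\bE[\Delta_iG\mid X]=F$, exchanging $X_i$ and $X_i'$ gives
\begin{equation}\label{ibp}
\bE[FY]=\frac12\sum_i\bE[\Delta_iG\,\Delta_iY]\qquad\text{for }Y=Y(X)\in L^{4/3}.
\end{equation}

\subsection{Moment estimates}
Let $Y$ have degree $m$ and Hoeffding components $Y_0,\dots,Y_m$. Resample each variable with probability $1-\rho$ and take the conditional mean. This operation contracts $L^p$ and sends $Y$ to $\sum_k\rho^kY_k$. Interpolation at $m+1$ values of $\rho$ gives
\begin{equation}\label{proj}
\|Y_k\|_p\le C_m\|Y\|_p\qquad\text{for all }p\ge1.
\end{equation}
Applied to $F$, and to $\Delta_iF$ as a function of $(X,X_i')$, this gives $\|G\|_4\le C\|F\|_4$ and $\sum_i\bE[(\Delta_iG)^4]\le C\gamma^2$. Taking $Y=F^3$ in \eqref{ibp}, we find
\[
\bE[F^4]=3\bE[F^2\bar\Gamma]-\frac14\sum_i\bE[\Delta_iG(\Delta_iF)^3]\le6\|F\|_4^2+C.
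\]
So $\|F\|_4\le C$. We next show that
\begin{equation}\label{est}
\big\||\Delta F|\big\|_4+\big\||\Delta G|\big\|_4\le C,\qquad\bE\Big|\sum_i|\Delta_iG|\,\Delta_iF\Big|\le C\gamma.
\end{equation}

Take independent uniform signs $e_i$, and exchange $X_i$ and $X_i'$ whenever $e_i=-1$. This preserves the law of $(X,X')$. Given the original variables, $F$ and $G$ become multilinear polynomials of degree $m$ in $e$, with $\Delta_iF=2e_i\partial_iF$. Write $\bE_e$ for the mean over the signs. We use \eqref{hyp}, and the bound $\sum_j\bE_e(\partial_jY)^2\le m\bE_eY^2$ for polynomials $Y$ of degree $m$. These give
\[
(\bE_e|\Delta F|^4)^{1/2}\le4\sum_i\big(\bE_e(\partial_iF)^4\big)^{1/2}\le C\bE_eF^2,
\]
and lik  ewise for $G$. This proves the first bound in \eqref{est}.

For the second, put $v_i=|\partial_iG|\,\partial_iF$, which does not depend on $e_i$. Then
\[
\bE_e\Big(\sum_ie_iv_i\Big)^2=\sum_i\bE_ev_i^2+\sum_{i\ne j}\bE_e[\partial_jv_i\,\partial_iv_j]\le\sum_i\bE_ev_i^2+\sum_{i\ne j}\bE_e(\partial_jv_i)^2.
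\]
With maxima taken over the two values of $e_j$,
\[
|\partial_jv_i|\le|\partial_j\partial_iF|\max|\partial_iG|+|\partial_j\partial_iG|\max|\partial_iF|.
\]
Apply the Cauchy-Schwarz inequality and \eqref{hyp}, and sum over $j$. This bounds $\bE_e(\sum_ie_iv_i)^2$ by $C\sum_i\bE_e(\partial_iF)^2\,\bE_e(\partial_iG)^2$, whose expectation is at most $C\gamma^2$. So \eqref{est} holds.

\subsection{Censoring}
Let $\bar D_j$ be $D_j$ censored to $[-1/2,1/2]$. Put $\omega=\|D_1\|_\Delta+\|D_2\|_\Delta$ and
\[
\zeta=(1+\bar D_2)^{-1/2},\qquad W=(F+\bar D_1)\zeta,\qquad R=W-F.
\]
The ratio in the theorem equals $W$ except with probability $2\omega$. Censoring is a contraction, so $|\zeta-1|\le C|D_2|$ and $|\Delta_i\zeta|+|\Delta_i(\bar D_1\zeta)|\le C(|\Delta_iD_1|+|\Delta_iD_2|)$. Moreover
\[
\Delta_iR=(\zeta^{(i)}-1)\Delta_iF+F\Delta_i\zeta+\Delta_i(\bar D_1\zeta).
\]
In $\bE|(\zeta^{(i)}-1)\Delta_iF\Delta_iG|$ we may replace $\zeta^{(i)}$ by $\zeta$, by exchanging $X_i$ and $X_i'$. H\"older's inequality and \eqref{est} now give
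\begin{equation}\label{R}
\bE|R|+\sum_i\bE|\Delta_iG\,\Delta_iR|\le C\omega.
\end{equation}

\subsection{Stein's equation}
Let $f$ be the bounded solution of $f'(w)-wf(w)=I(w\le x)-\Phi(x)$. The functions $f$, $f'$ and $wf(w)$ are bounded by $1$ in absolute value, and the last is increasing \citep[Lemma 2.3]{CGS}. By \eqref{ibp},
\begin{multline*}
P(W\le x)-\Phi(x)=\bE\Big[f'(W)\Big(1-\frac12\sum_i\Delta_iG\,\Delta_iW\Big)\Big]-\bE[Rf(W)]\\
+\frac12\sum_i\bE\Big[\Delta_iG\int_{W^{(i)}}^W\{f'(W)-f'(t)\}\,dt\Big].
\end{multline*}
By \eqref{R}, the first two terms are bounded by $\|\bar\Gamma-1\|_2+C\omega$.

Up to an additive constant, $f'$ is the difference of two nondecreasing functions $g$ with $|g|\le1$. For each of them,
\[
0\le\int_{W^{(i)}}^W\{g(W)-g(t)\}\,dt\le\Delta_iW\,\{g(W)-g(W^{(i)})\}.
\]
Exchanging $X_i$ and $X_i'$ once more, we see that its contribution to the third term is at most
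\[
\bE\Big[g(W)\sum_i|\Delta_iG|\,\Delta_iW\Big]\le C(\gamma+\omega)
\]
in absolute value, by \eqref{est} and \eqref{R}. This completes the proof.\qed

\section{Proofs of Theorems~\ref{thm:moment} and~\ref{thm:kernel}}\label{app:moment}

\subsection{Proof of Theorem~\ref{thm:kernel}}
We begin with a second moment computation of the kind used by \citet{DP}. Let $f,f'$ be symmetric canonical kernels in $k,l\le m$ arguments, with conditional second moments $\psi_s,\psi_s'$ defined like $\psi_{k,s}$. For $0\le r\le k\wedge l$ put
\[
S_r(f,f')=n^{-(k+l)/2}\sum_{|I|=k,\ |J|=l,\ |I\cap J|=r}f(X_I)f'(X_J).
\]
Up to normalization, this is the sum over distinct indices of $w(x,y,z)=f(x,y)f'(x,z)$, where $x$ has $r$ coordinates. Let $f\otimes_rf'$ be the mean of $w$ over $x$.

Since $f$ and $f'$ are canonical, a Hoeffding term of $w$ vanishes unless it involves all of $y$ and $z$. Consider a nonconstant term $w_0$ that involves $s$ coordinates of $x$. It has $k+l-2r+s$ arguments, and each of its values is repeated at most $n^{r-s}$ times in the sum. So its contribution to $S_r$ has variance at most $Cn^{-s}\|w_0\|_2^2$. Also, $\|w_0\|_2$ is at most the norm of the conditional mean of $w$ given the same arguments. This norm is $\|f\otimes_rf'\|_2$ if $s=0$, and its square is at most $\bE[\psi_s\psi_s']$ if $s\ge1$, by the Cauchy-Schwarz inequality. Therefore
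\begin{equation}\label{varS}
\var S_r(f,f')\le C\Big\{I(k+l>2r)\|f\otimes_rf'\|_2^2+\sum_{s=1}^rn^{-s}\|\psi_s\|_2\|\psi_s'\|_2\Big\}.
\end{equation}
The bound remains true if $w$ is first integrated over one coordinate of $x$, because this only deletes Hoeffding terms.

For $1\le r<k$ we have $\|f_k\otimes_rf_l\|_2\le\lambda_{k,r}\|f_l\|_2$. Hence $\var S_r(f_k,f_l)\le C\Lambda^2$ for all $r\ge1$, and $\var S_0(f_k,f_l)\le C$. Moreover $\Lambda\ge n^{-1/2}\sum_k\|f_k\|_2^2=n^{-1/2}$. Call a statistic \emph{admissible} if it is a linear combination, with coefficients bounded by $C$, of the $n^{-1}S_0(f_k,f_l)$, the $S_r(f_k,f_l)$ with $r\ge1$, and their integrated versions. An admissible statistic has variance at most $C\Lambda^2$.

Let $\bE_i$ denote integration over $X_i$, and put $A_{k,i}=F_k-\bE_iF_k$. This is the part of the sum \eqref{hoeff} with $i\in I$. Direct expansion gives
\begin{align*}
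\bE[\Gamma\mid X]&=\sum_{k,l}\frac1{2l}\sum_i\big(A_{k,i}A_{l,i}+\bE_i[A_{k,i}A_{l,i}]\big),\\
\frac{\hV}{\sigma^2}&=\sum_{k,l}\frac{n^{(k+l)/2}}{\binom nk^{1/2}\binom nl^{1/2}}\bigg\{\sum_{r\ge1}S_r(f_k,f_l)+\bigg(1-\frac{\binom nl}{\binom{n-k}l}\bigg)S_0(f_k,f_l)\bigg\},\\
\frac{\hV^J}{\sigma^2}&=\sum_{k,l}\frac{n(n-1)}{(n-k)(n-l)}\Big\{\sum_iA_{k,i}A_{l,i}-\frac{kl}nF_kF_l\Big\}.
\end{align*}
In $\sum_iA_{k,i}A_{l,i}$, a pair $(I,J)$ is counted $|I\cap J|$ times. So all three statistics are admissible. Their means are $1$, $1$ and $\kappa$.

It remains to bound $\gamma$. We have $\bE[A_{1,i}^4]=n^{-2}\|\psi_{1,1}\|_2^2$. For $k\ge2$, condition on $X_i=x$ and put $f=f_k(x,\cdot)$. Then $nA_{k,i}^2$ is a bounded multiple of $\sum_rS_r(f,f)$, formed from the other $n-1$ observations. Both $\|f\otimes_rf\|_2$ and the mean of $S_r(f,f)$ are at most $\psi_{k,1}(x)$. Applying \eqref{varS} and integrating over $x$, we obtain
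\[
n\bE[A_{k,i}^4]\le C\sum_{r=1}^kn^{-r}\|\psi_{k,r}\|_2^2.
\]
Hence $\gamma\le C\Lambda$. The theorem follows from Theorem~\ref{thm:general} with $D_1=0$ and with $D_2$ equal to $\hV/\sigma^2-1$, to $0$, or to $\hV^J/(\kappa\sigma^2)-1$.\qed

\subsection{Proof of Theorem~\ref{thm:moment}}
We show that $\Lambda\le C\|F\|_p^2/p^{3/2}$. For i.i.d.\ symmetric $\xi_1,\dots,\xi_n$, $s\in\{2,4\}$ and $4\le p\le n$,
\begin{equation}\label{lower}
\Big\|\sum_i\xi_i\Big\|_p\ge c\,p^{1-1/s}(n\bE[\xi_1^s])^{1/s}.
\end{equation}
This is a special case of the estimates of \citet{Lat}. To see it directly, take $q=\lfloor p/s\rfloor$ and expand the moment of order $sq$. All terms are nonnegative, and those with $q$ distinct factors $\xi_i^s$ add up to $\binom nq(sq)!\,(s!)^{-q}(\bE[\xi_1^s])^q$. Now use $\binom nq\ge(n/q)^q$ and $(sq)!\ge(sq/e)^{sq}$.

We apply \eqref{lower} one sample at a time, as is done in the moment inequalities of \citet{GLZ}. Fix $k$. Take independent samples $X^1,\dots,X^k$ of size $n$ and independent uniform signs $e^j_i$. For a function $u$ of $r\le k$ arguments put
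\[
Y_r(u)=n^{-r/2}\sum_{i_1,\dots,i_r\in[n]}e^1_{i_1}\cdots e^r_{i_r}\,u(X^1_{i_1},\dots,X^r_{i_r}).
\]
Symmetrization in each sample, Lemma~\ref{lem:compare} and \eqref{proj} give $\|Y_k(f_k)\|_p\le C\|F\|_p$. Write $Y_k(f_k)=\sum_i\xi_i$, where $\xi_i$ collects the terms with $i_k=i$. Given the first $k-1$ samples and their signs, the $\xi_i$ are i.i.d.\ and symmetric. Let $\Sigma^2$ be the conditional variance of their sum. Then \eqref{lower} yields
\begin{equation}\label{two}
n\bE[\xi_1^4]\le Cp^{-3}\|F\|_p^4,\qquad\|\Sigma\|_p\le Cp^{-1/2}\|F\|_p.
\end{equation}

For $r\le k$, the conditional mean of $\xi_1^2$ given $X^1,\dots,X^{r-1}$ and $X^k_1$ is
\[
n^{-r}\sum_{i_1,\dots,i_{r-1}}\psi_{k,r}(X^1_{i_1},\dots,X^{r-1}_{i_{r-1}},X^k_1).
\]
Squaring and keeping only the diagonal terms, we get $n\bE[\xi_1^4]\ge n^{-r}\|\psi_{k,r}\|_2^2$. By \eqref{two}, this bounds the second sum in $\Lambda$ as required.

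Now let $r<k$ and $\|v\|_2=1$, and let $u$ be the image of $v$ under the operator that defines $\lambda_{k,r}$. The conditional mean of $\Sigma^2$ given the first $r$ samples and their signs is the squared $L^2$ norm of the function $y\mapsto Y_r(f_k(\cdot,y))$. It is therefore at least $Y_r(u)^2$. By Jensen's inequality, and by \eqref{lower} applied to the $r$-th sample,
\[
\|\Sigma\|_p\ge\|Y_r(u)\|_p\ge c\sqrt p\,\|Y_r(u)\|_2=c\sqrt p\,\|u\|_2.
\]
So $\lambda_{k,r}\le C\|F\|_p/p$. For some $k$ we have $\|\Sigma\|_2=\|f_k\|_2\ge m^{-1/2}$, and then \eqref{two} gives $\|F\|_p\ge c\sqrt p$. Hence $\lambda_{k,r}\le C\|F\|_p^2/p^{3/2}$, and Theorem~\ref{thm:kernel} gives the first assertion.

The Bernstein inequality implies $\|F\|_p\le C_K(\sqrt p+p/R)$. Take $p=n\wedge R^2$; if this is less than $4$, the second assertion is trivial.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

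Let the $X_i$ be Bernoulli variables with mean $\lambda/n$, and let $S=\sum_iX_i$. By Chebyshev's inequality, $S$ has an atom of mass at least $c\lambda^{-1/2}$. For every kernel, $T_n(a)$ is a function of $S$, and so $d_K(T_n(a))\ge c\lambda^{-1/2}$.

For (i), take $h=(x_1+\dots+x_m)/m$. Then $U_n=S/n$ and $n^2(n-1)\hV=S(n-S)$. With probability greater than $1/2$ we have $\lambda/2\le S\le n/2$, so $n^2(n-1)b^2\ge n\lambda/4$. Hence $P(\hV>8b^2)\le P(S>2\lambda)\le e^{-\lambda/3}$. Bernstein's inequality gives $\|F\|_\lambda\le C\sqrt\lambda$.

For (ii), we use a polynomial approximation to the variance stabilizing transformation $2\sqrt S$. Write $(s)_j=s(s-1)\cdots(s-j+1)$. Given a polynomial $\vartheta(\mu)=\sum_{j=0}^mt_j\mu^j$, let $h$ be the symmetrization of $\sum_jt_jn^jx_1\cdots x_j$. Then
\[
U_n=\sum_jt_j\frac{n^j(S)_j}{(n)_j},\qquad\hV=U_n^2-\sum_{j,l}t_jt_l\frac{n^{j+l}(S)_{j+l}}{(n)_{j+l}}.
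\]
As $n\to\infty$, $\hV$ converges in law to $V(N_\lambda)$, where $N_\mu$ is Poisson with mean $\mu$ and
\[
Q(s)=\sum_jt_j(s)_j,\qquad V(s)=Q(s)^2-\sum_{j,l}t_jt_l(s)_{j+l}.
\]
We have $\bE[Q(N_\mu)]=\vartheta(\mu)$ and $\bE[V(N_\mu)]=\var Q(N_\mu)$ for all $\mu>0$. For any polynomial $A$, expansion in Charlier polynomials gives
\begin{equation}\label{charlier}
\var A(N_\mu)=\sum_{j\ge1}\frac{\mu^j}{j!}\Big(\frac{d^j}{d\mu^j}\bE[A(N_\mu)]\Big)^2.
\end{equation}

Choose $\vartheta(\mu)=\sqrt\lambda\,\phi(\mu/\lambda)$, where $\phi$ is a polynomial of degree $m$ with $\phi(1)=0$. Applying \eqref{charlier} first to $Q$ and then to $V$, we get
\begin{gather*}
w(x):=\bE[V(N_{\lambda x})]=\sum_{j=1}^m\frac{\lambda^{1-j}}{j!}x^j\phi^{(j)}(x)^2,\\
\bE[(V(N_\lambda)-1)^2]=(w(1)-1)^2+\sum_{j\ge1}\frac{\lambda^{-j}}{j!}w^{(j)}(1)^2.
\end{gather*}
Consider the $m$ equations $w(1)=1$ and $w'(1)=\dots=w^{(m-1)}(1)=0$ in the unknowns $\phi'(1),\dots,\phi^{(m)}(1)$. At $1/\lambda=0$ we have $w(x)=x\phi'(x)^2$. The equations are then solved by taking $\phi'$ to be the Taylor polynomial of $x^{-1/2}$ at $1$ of degree $m-1$. The Jacobian at this solution is triangular with diagonal entries $2$.

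By the implicit function theorem, the equations have a bounded solution for all large $\lambda$. For this solution $\bE[(V(N_\lambda)-1)^2]\le C\lambda^{-m}$. Hence $\bE[|\hV-1|\wedge1]\le C\lambda^{-m/2}$ for all large $n$.\qed

\end{document}
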